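# THE FIRST-ORDER POWER OF TAME AGGREGATE-COMBINE GNNS ON DIRECTED GRAPHS WITH REAL FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When nodes carry one of finitely many colors, the first-order classifiers captured by aggregate-combine graph neural networks (GNNs) are those of graded modal logic. In applications, however, nodes carry real vectors, and classifiers compare the vectors of different nodes. We give an exact characterization for this setting. It holds over finite directed graphs, for networks that use exact arithmetic and whose combination and classification functions are *tame*, that is, definable in a fixed o-minimal expansion of the real field. A suitable expansion contains ReLU, sigmoid and GELU, as well as discontinuous tests.

We prove that a first-order classifier is captured with sum aggregation if and only if it is expressible in *algebraic graded modal logic*, in which numbers at the two ends of an edge are compared only by polynomial disequations. Mean aggregation gives the same logic without counting, and max aggregation contributes one order modality. These rules characterize every combination of the three aggregators. We also characterize piecewise linear sum networks. On undirected graphs, we show that tame sum networks exceed the new logic, but that no tame network with these aggregators can test whether a node has a neighbor with the same feature, even with global readouts.

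## 1 INTRODUCTION

A *graph neural network* (GNN) classifies the nodes of a graph by repeatedly updating a vector at each node from the vectors at its neighbors. The first results on the power of these networks concern pairs of nodes: *aggregate-combine GNNs* (AC-GNNs) separate the same pairs as the Weisfeiler-Lehman (WL) test (Morris et al., 2019; Xu et al., 2019). Barceló et al. (2020) asked which classifiers a single network can compute on all graphs. They proved that a first-order (FO) classifier is captured by an AC-GNN exactly when it is expressible in graded modal logic. Their theorem became the model for a large literature, surveyed by Kuusisto & Lutz (2026).

That theorem, like every characterization relative to FO that we know of, assumes that the input features come from a finite set. But nodes in applications have coordinates, prices, timestamps or embeddings, and natural classifiers compare them. Consider three examples with scalar features:

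1. some neighbor of $x$ has a *different* feature from $x$;
2. some neighbor of $x$ has a *larger* feature than $x$;
3. some neighbor of $x$ has the *same* feature as $x$.

All three are first-order and are determined by one round of the WL test, so invariance under that test cannot tell them apart. Nevertheless, for the networks studied here, sum aggregation captures only the first, max aggregation captures the first two, and no combination of sum, mean and max captures the third.

Which logic accounts for this? The question needs some restriction on the networks. An arbitrary function can map feature vectors injectively to reals that are linearly independent over $\mathbb Q$, and then one sum encodes an entire multiset. We require the functions of a network to be *tame*, meaning definable in a fixed o-minimal expansion of the real field. This excludes such encodings and admits the usual activations, products, quotients and exact comparisons. Our contributions are as follows.

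- We introduce *algebraic graded modal logic* (AGML). It allows any tame computation at a node, but only polynomial disequations across an edge. We prove that, over finite directed graphs, the FO classifiers captured by tame AC-GNNs with sum aggregation are exactly those of AGML. The same theorem gives the exact logic for every set of aggregators among sum, mean and max (Theorem 4.2).

- We give the exact logic, also over directed graphs, for sum networks with piecewise linear and possibly discontinuous functions (Theorem 5.1). It is strictly weaker than AGML. In contrast with the case of finitely many colors, the choice of combination functions therefore changes the first-order power.

- We show that two features of the finite theory disappear. Tame networks with sum, mean and max readouts do not capture all two-variable classifiers (Proposition 5.2). Also, the direction of edges matters: over undirected graphs, tame sum networks capture an FO classifier outside AGML (Proposition 5.3). We do not obtain an exact characterization for undirected graphs.

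The difficulty is that a network for an FO classifier may use quantities that FO cannot define, such as degrees and sums of unboundedly many reals. Our proof determines how much of such a sum can affect a first-order answer.

## 2 GRAPH NEURAL NETWORKS WITH REAL FEATURES

Fix $d\ge1$. A *graph* is a finite directed graph $G=(V,E)$ with a feature vector $\boldsymbol x_v\in\mathbb R^d$ at each node $v$. The *neighbors* of $v$ are the nodes in $\mathcal N(v)=\{u\mid (v,u)\in E\}$. A graph is *undirected* if $E$ is symmetric and irreflexive.

Fix also an expansion $\mathcal R$ of $(\mathbb R,<,+,\cdot)$ that is *o-minimal*: each definable subset of $\mathbb R$ is a finite union of points and intervals. A set or function is *tame* if it is first-order definable in $\mathcal R$ with real parameters. One choice of $\mathcal R$ is the real field itself, whose tame sets are the semialgebraic sets. One may add the exponential function (Wilkie, 1996), which gives sigmoid and tanh, and also the error function (Speissegger, 1999), which gives GELU.

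Let $\Lambda$ be a nonempty subset of $\{\mathrm{sum},\mathrm{mean},\max\}$. These aggregators act coordinatewise and return $0$ on the empty multiset. A *tame $\Lambda$-GNN* with $L$ layers starts from $\boldsymbol x_v^{(0)}=\boldsymbol x_v$ and computes

$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\ \big(\mathrm{AGG}\{\!\{\boldsymbol x_u^{(i-1)}\mid u\in\mathcal N(v)\}\!\}\big)_{\mathrm{AGG}\in\Lambda}\Big),\qquad i=1,\dots,L. \tag{1}$$

Its output at $v$ is the truth value $\mathrm{CLS}(\boldsymbol x_v^{(L)})$. The functions $\mathrm{COM}^{(i)}$ and $\mathrm{CLS}$ are tame and need not be continuous. As in the AC-GNNs of Barceló et al. (2020), the vector that a node sends does not depend on the receiver.

## 3 LOGICS FOR REAL FEATURES

### 3.1 LOGICAL CLASSIFIERS

We use first-order logic with node variables $x,y,\dots$ and real variables $z,w,\dots$, as in the theory of databases over interpreted structures (Benedikt & Libkin, 2000). We write $\mathrm{val}(x)$ for the feature vector of $x$. The atomic formulas are $E(x,y)$, $x=y$, and $R(\mathrm{val}(x_1),\dots,\mathrm{val}(x_n),\boldsymbol z)$ for tame relations $R$. Quantifiers range over all nodes or over all reals.

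**Definition 3.1.** *A* logical classifier *is such a formula $\varphi(x)$ whose only free variable is the node variable $x$. A GNN* captures *it if the two agree at every node of every graph.*

### 3.2 ALGEBRAIC GRADED MODAL LOGIC

Our modal formulas $\varphi(x;\boldsymbol z)$ have one free node variable and any number of free real variables. They are built from atoms $R(\mathrm{val}(x),\boldsymbol z)$ by Boolean connectives, quantification over reals, and modalities. The *algebraic modality* is

$$\exists^{\ge N}y\,\Big(E(x,y)\wedge\exists\boldsymbol w\,\big(\psi(y;\boldsymbol w)\wedge p(\boldsymbol z,\boldsymbol w)\neq0\big)\Big), \tag{2}$$

where $N\ge1$ and $p$ is a real polynomial. The *order modality* is

$$\exists y\,\Big(E(x,y)\wedge\exists w\,\big(\psi(y;w)\wedge z<w\big)\Big). \tag{3}$$

In both, $\psi$ is a modal formula with no free variables other than those displayed. Thus $\psi$ cannot refer to $\boldsymbol z$, and the last conjunct is the only link between numbers at $x$ and numbers at $y$.

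**Definition 3.2.** *The logic $\mathcal L_\Lambda$ has the modalities (2) for all $N$ if $\mathrm{sum}\in\Lambda$, the modalities (2) for $N=1$ if $\mathrm{mean}\in\Lambda$, and the modalities (3) if $\max\in\Lambda$. We call $\mathcal L_{\{\mathrm{sum}\}}$* algebraic graded modal logic *(AGML).*

All these logics are fragments of FO. Taking $p=1$ gives the usual graded modalities. Taking $\psi$ to be $\boldsymbol w=\mathrm{val}(y)$ lets us use $\mathrm{val}(y)$ inside $p$. For example, with $d=1$, the formula

$$\exists z_1\exists z_2\,\neg\exists y\,\big(E(x,y)\wedge(\mathrm{val}(y)-z_1)(\mathrm{val}(y)-z_2)\ne0\big) \tag{4}$$

says that the neighbors of $x$ have at most two distinct features. With $d=2$, one can say in the same way that all but five neighbors lie on a common line.

If features come from a finite set, AGML collapses to graded modal logic. Indeed, by induction, each formula then defines one of finitely many relations in $\boldsymbol z$, and graded modal formulas tell which one.

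## 4 THE FIRST-ORDER POWER OF TAME AC-GNNS

We start with the translation from logic to networks.

**Proposition 4.1.** *Every classifier in $\mathcal L_\Lambda$ is captured by a tame $\Lambda$-GNN.*

A network must evaluate (2) for all values of $\boldsymbol z$ at once, because $\boldsymbol z$ may be quantified later. To make this possible, each neighbor sends tensor powers of a projection matrix. Newton's identities then recover the required count from their sums. The resulting networks use exact zero tests and are in general discontinuous.

Our main result is that, within FO, the networks can do nothing more.

**Theorem 4.2.** *Let $\mathcal R$ be an o-minimal expansion of the real field, and let $\emptyset\ne\Lambda\subseteq\{\mathrm{sum},\mathrm{mean},\max\}$. Over finite directed graphs with features in $\mathbb R^d$, a logical classifier is captured by a tame $\Lambda$-GNN if and only if it is equivalent to a formula of $\mathcal L_\Lambda$.*

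The proof rests on a fact about sums. A *tame family* is the family of fibers $T_c=\{y\mid(c,y)\in T\}$ of a tame set $T$.

**Lemma 4.3.** *For every tame family $(T_c)$ of subsets of $\mathbb R^m$ there is a number $r$ with the following property. For every $c$, each finite multiset over $T_c$ has the same size and the same sum as some multiset over $T_c$ with at most $r$ distinct elements.*

So a network cannot distinguish many different neighbors from a few neighbors repeated many times. An FO formula, in turn, cannot count repetitions beyond a threshold. Say that a multiset of neighbors *absorbs* a point if adding the point never affects the classifier. In the case of sum aggregation, we show that a multiset absorbs all but boundedly many of its own elements. We also show that the absorbed points are those whose messages lie in a union of boundedly many affine subspaces. Such a union is the zero set of a polynomial of bounded degree. This explains both the counting quantifier and the disequation in (2). Complete proofs of all results are in the Appendix.

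One consequence is an exact criterion for comparing a node with its neighbors.

**Corollary 4.4.** *Let $R\subseteq\mathbb R^d\times\mathbb R^d$ be tame. Over directed graphs, the classifier $\exists y\,(E(x,y)\wedge R(\mathrm{val}(x),\mathrm{val}(y)))$ is captured by a tame sum-GNN if and only if there are $m$ and tame maps $a,b:\mathbb R^d\to\mathbb R^m$ such that*
$$R(\boldsymbol z,\boldsymbol w)\iff\langle a(\boldsymbol z),b(\boldsymbol w)\rangle\ne0.$$

The relation $z\ne w$ meets the criterion. The relations $z=w$, $z<w$ and $|z-w|<1$ do not. Each would give arbitrarily large triangular matrices with nonzero diagonal and rank at most $m$.

**Corollary 4.5.** *For tame networks over directed graphs with $d=1$, the seven sets of aggregators capture exactly five different classes of logical classifiers. Mean is strictly weaker than sum, and max is incomparable with each of them.*

With finitely many colors the picture is different: relative to FO, mean and max both give plain modal logic (Schönherr & Lutz, 2025), which is weaker than the logic of sum. Finally, AGML retains the decidability of graded modal logic.

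**Proposition 4.6.** *If $\mathcal R$ is the real field, then satisfiability and equivalence of AGML classifiers with rational coefficients are decidable over finite directed graphs.*

## 5 VARYING THE ARCHITECTURE

### 5.1 PIECEWISE LINEAR NETWORKS

A set is *semilinear* if it is a finite Boolean combination of half-spaces. A GNN is *piecewise linear* if its combination and classification functions have semilinear graphs. This includes networks built from ReLU, truncated ReLU and thresholds.

For these networks the right logic is *bounded-sum modal logic*. It is defined like AGML, but its atoms are semilinear and its modalities, one for each $N\ge0$, are

$$\text{“exactly $N$ pairs $(y,\boldsymbol w)$ satisfy $E(x,y)\wedge\psi(y;\boldsymbol w)$, and their vectors $\boldsymbol w$ add up to $\boldsymbol z$.”} \tag{5}$$

Since $N$ is fixed, (5) is first-order.

**Theorem 5.1.** *Over finite directed graphs, a logical classifier is captured by a piecewise linear sum-GNN if and only if it is expressible in bounded-sum modal logic. This logic is strictly weaker than AGML: it cannot say that all neighbors have the same feature.*

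### 5.2 READOUTS AND UNDIRECTED GRAPHS

In a *tame ACR-GNN*, the combination functions in (1) receive the sum, mean and max over the neighbors and also over all nodes of the graph. With finitely many colors, such networks capture every two-variable classifier with counting on undirected graphs (Barceló et al., 2020, Theorem 5.1). With real features they can fail on almost a quarter of the nodes.

**Proposition 5.2.** *Let $d=1$. For every tame ACR-GNN there is a constant $c$ such that, for every $n\ge1$, the network disagrees with $\exists y\,(E(x,y)\wedge\mathrm{val}(x)=\mathrm{val}(y))$ on at least $(n-c)/2$ nodes of some undirected graph with $2n$ nodes.*

On the other hand, in an undirected graph a node can send an aggregate back to the neighbors that produced it. A quantity that FO cannot define may then help to locate a first-order witness. For this reason Theorem 4.2 needs directed graphs.

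**Proposition 5.3.** *Let $d=1$. Over undirected graphs, some logical classifier is captured by a semialgebraic sum-GNN but is not equivalent to any AGML formula.*

## 6 FINAL REMARKS

The closest earlier result is Theorem 4.2 of Barceló et al. (2020), whose proof uses the invariance theorem of Otto (2019). Later work treats bounded activations (Benedikt et al., 2024), bounded aggregation (Cuenca Grau et al., 2025), mean aggregation (Schönherr & Lutz, 2025) and readouts (Hauke & Wałęga, 2026; Funk & Kojelis, 2026), all with Boolean features.

Numerical inputs appear in comparisons of GNNs with languages that themselves contain unbounded counting or summation (Geerts et al., 2022; Grohe, 2023). They also appear in lower bounds for particular functions (Wagstaff et al., 2019; Rosenbluth et al., 2023). The last two papers already show limits of sums for computing maxima, for continuous and for ReLU networks respectively. Soeteman et al. (2026) use real features as identifiers and study classifiers that do not depend on their values. In the language of knowledge representation, AGML is a description logic with a concrete domain (Baader & Hanschke, 1991).

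Several ideas in our proofs have precedents. Lemma 4.3 is an o-minimal analogue of the degree principle for symmetric polynomials (Timofte, 2003), and its use of Lagrange multipliers follows Görlach et al. (2016). Studying FO through an aperiodic syntactic congruence goes back to Schützenberger (1965) and McNaughton & Papert (1971). One step of Proposition C.2 is an elementary case of the theorem of Yamabe (1950) on path-connected subgroups. Encoding multisets by power sums is familiar from Zaheer et al. (2017).

Exact characterizations remain open for undirected graphs, for continuous networks, and for messages that depend on the receiver, as in attention.

# APPENDIX

Anything defined from tame sets by a first-order formula over the reals is tame. We also use three standard facts (van den Dries, 1998, Chapters 3, 6 and 7).

- **(T1)** For every tame family $(T_c)$ there are tame families $(B_{1,c}),\dots,(B_{\nu,c})$ such that, for each $c$, the nonempty sets $B_{j,c}$ partition $T_c$ and are connected, locally closed $C^1$ submanifolds. We call them the *cells* of $T_c$. In particular, the finite members of a tame family have bounded size.
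- **(T2)** Every tame equivalence relation on a tame set has a tame set of representatives.
- **(T3)** Every tame function $\mathbb R\to\mathbb R$ is monotone on each piece of some finite partition of $\mathbb R$ into points and intervals.

All multisets are finite. We write $XY$ for the union of multisets, adding multiplicities, and $X^k$ for the union of $k$ copies of $X$. An element is identified with its singleton multiset. The size $|X|$ counts multiplicities.

## A PROOF OF PROPOSITION 4.1

For each formula $\varphi(x;\boldsymbol z)$ of $\mathcal L_\Lambda$ we construct a vector $h_\varphi(v)$, computed by tame $\Lambda$-layers, and a tame relation $R_\varphi$ such that
$$\varphi(v;\boldsymbol z)\iff R_\varphi(h_\varphi(v),\boldsymbol z)$$
in every graph. For a classifier, $R_\varphi$ then serves as $\mathrm{CLS}$.

For atoms take $h_\varphi(v)=\boldsymbol x_v$. Negation and real quantification change only $R_\varphi$. For conjunction, run two networks in parallel. Note that a layer can apply any tame map at each node by ignoring its aggregates.

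*The algebraic modality.* Write $p(\boldsymbol z,\boldsymbol w)=\langle a(\boldsymbol z),b(\boldsymbol w)\rangle$, where $a$ and $b$ are polynomial maps into some $\mathbb R^\ell$. For a node $u$, let $\Pi_u$ be the matrix of the orthogonal projection onto the span of $\{b(\boldsymbol w)\mid\psi(u;\boldsymbol w)\}$. Every vector in this span is a combination of at most $\ell$ generators, so $\Pi_u$ is a tame function of $h_\psi(u)$. Put

$$c_u(\boldsymbol z)=\|\Pi_u\,a(\boldsymbol z)\|^2=\big\langle a(\boldsymbol z)a(\boldsymbol z)^{\top},\Pi_u\big\rangle. \tag{6}$$

This number is nonnegative. It is positive exactly when $\exists\boldsymbol w\,(\psi(u;\boldsymbol w)\wedge p(\boldsymbol z,\boldsymbol w)\ne0)$. Hence (2) holds at $v$ exactly when the $N$-th elementary symmetric polynomial of the numbers $c_u(\boldsymbol z)$, $u\in\mathcal N(v)$, is positive.

By Newton's identities, this quantity is a polynomial, independent of the number of neighbors, in the power sums
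$$\sum_{u\in\mathcal N(v)}c_u(\boldsymbol z)^j=\Big\langle\big(a(\boldsymbol z)a(\boldsymbol z)^\top\big)^{\otimes j},\sum_{u\in\mathcal N(v)}\Pi_u^{\otimes j}\Big\rangle,\qquad j=1,\dots,N.$$
So we let $h_\varphi(v)$ list the $N$ sums $\sum_u\Pi_u^{\otimes j}$. For $N=1$ only the sign of the first power sum matters, and the mean of the matrices $\Pi_u$ suffices.

*The order modality.* Fix a semialgebraic increasing bijection $\iota:\mathbb R\to(0,1)$. Let $s_u=\sup\{\iota(w)\mid\psi(u;w)\}$, with $\sup\emptyset=0$. This is a tame function of $h_\psi(u)$, and (3) holds at $v$ exactly when $\iota(z)<\max_{u\in\mathcal N(v)}s_u$. $\square$

## B PROOF OF LEMMA 4.3

*Compact sets.* First assume that every $T_c$ is compact. Let $\delta(T)$ be the dimension of the space of functions on $T$ given by polynomials of degree at most two. Then $\delta(T)\le\binom{m+2}{2}$. We argue by induction on an upper bound for $\delta$ over the family. If the bound is $0$, all the sets are empty.

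Let $T=T_c$, and let $\sigma$ be a sum of $n\ge1$ elements of $T$. Suppose first that every quadratic polynomial agrees on $T$ with an affine function. Then so does every polynomial, by induction on the degree. Polynomials interpolate arbitrary values on finite sets, so $|T|\le m+1$, and $r=m+1$ suffices for this $T$.

Otherwise, choose a quadratic polynomial $q$ that agrees with no affine function on $T$. By compactness, some tuple $(y_1,\dots,y_n)\in T^n$ minimizes $\sum_iq(y_i)$ subject to $\sum_iy_i=\sigma$. Let $B_i$ be the cell of $T$ containing $y_i$, and let $U$ be the span of $T-T$. Consider the map
$$B_1\times\dots\times B_n\to\mathbb R\times(\sigma+U),\qquad(y'_i)_i\mapsto\Big(\sum_iq(y'_i),\sum_iy'_i\Big).$$
Its differential at the minimizer is not surjective, since otherwise its image would contain a point with the same sum and a smaller first coordinate. So some nonzero $(\mu,\lambda)\in\mathbb R\times U$ is orthogonal to the image of the differential. This means that each $y_i$ is a critical point of the restriction to $B_i$ of
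$$q'=\mu q+\langle\lambda,\cdot\rangle.$$
The polynomial $q'$ is not constant on $T$. If $\mu\ne0$, this follows from the choice of $q$. If $\mu=0$, it follows from $0\ne\lambda\in U$.

The critical sets of polynomials of degree at most two on the cells of the sets $T_c$ form a tame family. By (T1), each is a union of boundedly many connected $C^1$ manifolds, and the polynomial is constant on each of these. Hence the points $y_i$ lie in at most $\nu'$ level sets $T\cap\{q'=\gamma\}$, where $\nu'$ depends only on the original family.

Each of these level sets is compact. It has smaller $\delta$ than $T$, since $q'-\gamma$ vanishes on it but not on $T$. The level sets of polynomials of degree at most two on $T_c$ that have smaller $\delta$ than $T_c$ form a tame family, as $c$ varies. The induction hypothesis gives a bound $r'$ for this family. Apply it separately to the points $y_i$ in each level set. This proves the compact case with $r=\max(m+1,\nu'r')$.

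*General sets.* A cell $B$ is locally closed, so $\overline B\setminus B$ is closed. For $\varepsilon>0$, the set
$$\{y\in\overline B\mid\|y\|\le1/\varepsilon,\ \mathrm{dist}(y,\overline B\setminus B)\ge\varepsilon\}$$
is a compact subset of $B$, where the distance to the empty set is infinite. Let $T_{c,\varepsilon}$ be the union of these sets over the cells of $T_c$. This is a tame family of compact subsets of the sets $T_c$, and every finite subset of $T_c$ lies in some $T_{c,\varepsilon}$. The compact case applies. $\square$

## C PROOF OF THEOREM 4.2

One direction is Proposition 4.1. For the other, we first analyze a single aggregation and then apply the analysis at every level of a tree.

### C.1 A SINGLE AGGREGATION

Let $S$ be a tame set, and let $f:S\to\mathbb R^m$ and $g:S\to\mathbb R^e$ be tame. We allow $m=0$ and $e=0$. Write $S^{\le n}$ for the set of lists of at most $n$ elements of $S$. We code it as a tame set by recording the length and padding with zeros. A list also denotes the multiset of its entries.

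Let $\equiv$ be an equivalence relation on multisets over $S$, and let $k\ge1$. Consider the following conditions.

- **(C1)** If $X\equiv X'$, then $XZ\equiv X'Z$ for every $Z$.
- **(C2)** If $|X|=|X'|$, $\sum f(X)=\sum f(X')$ and $\max g(X)=\max g(X')$, then $X\equiv X'$.
- **(C3)** $s^k\equiv s^{k+1}$ for every $s\in S$.
- **(C4)** For every $n$, the restriction of $\equiv$ to $S^{\le n}$ is tame.

Conditions (C1) and (C3) give

$$XYZ\equiv X\quad\Longrightarrow\quad XY\equiv X. \tag{7}$$

Indeed, iterating the premise gives $X\equiv XY^kZ^k$, and hence $XY\equiv XY^{k+1}Z^k\equiv XY^kZ^k\equiv X$.

For $M\in\mathbb R^e$, let $S_M=\{s\in S\mid g(s)\le M\}$, with the coordinatewise order. If $X$ is nonempty and $M=\max g(X)$, then $X$ is a multiset over $S_M$. It has a submultiset $W$ of at most $e$ *witnesses* that together attain every coordinate of $M$. By (C2), we may replace any part of $X$ outside $W$ by a multiset over $S_M$ with the same size and $f$-sum, without changing the class of $X$.

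**Lemma C.1.** *Under (C1)–(C3), there is $\beta$ such that every multiset is equivalent to one of size at most $\beta$.*

*Proof.* Let $r$ be the bound of Lemma 4.3 for the family $f(S_M)$. Given a nonempty multiset, keep its witnesses. Replace the rest by a multiset over $S_M$ with the same size and $f$-sum and with at most $r$ distinct elements, choosing one preimage for each value of $f$. Then lower all multiplicities in this part to at most $k$, using (C1) and (C3). Thus $\beta=e+rk$ works. $\square$

For a polynomial $p$ on $\mathbb R^m$, let $\#_p(X)$ be the number of elements $s$ of $X$ with $p(f(s))\ne0$. Call $X$ and $X'$ *$(D,K)$-similar* if $\max g(X)=\max g(X')$ and
$$\min(K,\#_p(X))=\min(K,\#_p(X'))$$
for every $p$ of degree at most $D$.

**Proposition C.2.** *Under (C1)–(C4), there are $D$ and $K\ge1$ such that $(D,K)$-similar multisets are equivalent. If $k=1$, one can take $K=1$.*

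*Proof.* For a nonempty $X$ with $M=\max g(X)$, define its *absorbed set*
$$A(X)=\{s\in S_M\mid Xs\equiv X\}.$$
By (C1), $XY\equiv X$ for every multiset $Y$ over $A(X)$. The condition $Xs\equiv X$ depends only on the class of $X$. By Lemma C.1 and (C4), all the sets $A(X)$ therefore belong to one tame family, with parameters in $S^{\le\beta}\times\mathbb R^e$.

*Claim 1. There is $K_0$ such that every nonempty $X$ has at most $K_0$ elements outside $A(X)$. If $k=1$, one can take $K_0=0$.*

If $k=1$, every element of $X$ is absorbed, by (C1) and (C3). In general, let $r$ be the bound of Lemma 4.3 for a tame family containing all the sets $f(S_M\setminus A(X))$. Suppose that $X$ has more than $e+r(k-1)$ elements outside $A(X)$. More than $r(k-1)$ of them are not witnesses. Replace those by a multiset over $S_M\setminus A(X)$ with the same size and $f$-sum and with at most $r$ distinct elements.

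The result $X^*$ is equivalent to $X$ and contains at least $k$ copies of some $s\in S_M\setminus A(X)$. By (C3), $Xs\equiv X^*s\equiv X^*\equiv X$. So $s\in A(X)$, a contradiction. This proves Claim 1.

*Claim 2. There is $D_0$ such that, for every nonempty $X$, some polynomial $p$ of degree at most $D_0$ satisfies $A(X)=\{s\in S_M\mid p(f(s))=0\}$.*

Write $A=A(X)$. If $A$ is empty, take $p=1$. Otherwise let $B_1,\dots,B_\nu$ be the cells of $f(A)$. By (T1), $\nu$ is bounded independently of $X$. Choose $y_j\in B_j$, and let $U$ be the span of all tangent vectors of all these cells. Since $B_j$ is connected, $B_j\subseteq y_j+U$.

Choose $C^1$ curves $\gamma_1,\dots,\gamma_\ell$, each inside a cell, whose derivatives at $0$ form a basis of $U$. The map
$$(t_1,\dots,t_\ell)\mapsto\sum_i\big(\gamma_i(t_i)-\gamma_i(0)\big)$$
takes values in $U$ and has invertible differential at $0$. Its image therefore contains a neighborhood of $0$ in $U$. Every vector of $U$ is a positive integer multiple of a vector in this neighborhood. Hence every vector of $U$ has the form $\sum f(Y')-\sum f(Y)$, where $Y$ and $Y'$ are multisets over $A$ of equal size.

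Now put
$$p(y)=\prod_{j=1}^{\nu}\mathrm{dist}(y,\,y_j+U)^2.$$
This is a polynomial of degree at most $2\nu$ that vanishes on $f(A)$. Conversely, let $s\in S_M$ satisfy $p(f(s))=0$. Then $f(s)-y_j\in U$ for some $j$. Since $y_j\in f(A)$, the previous paragraph gives multisets $Y,Z$ over $A$ such that $sY$ and $Z$ have the same size and $f$-sum. Both $XsY$ and $XZ$ have $g$-maximum $M$. By (C2),
$$Xs\equiv XsY\equiv XZ\equiv X.$$
So $s\in A$, which proves Claim 2.

Take $K=K_0+1$ and $D=D_0+4K_0$, and let $X,X'$ be $(D,K)$-similar. The constant polynomial $1$ shows that if one is empty, so is the other. Assume that both are nonempty, with common maximum $M$, and take the polynomial $p$ of Claim 2 for $X$.

Write $X=IO$ and $X'=I'O'$, where $I,I'$ consist of the elements in $A(X)$, and $O,O'$ of those outside $A(X)$. Then $|O|=\#_p(X)\le K_0$. By similarity, $|O'|=\#_p(X')=|O|$.

Let $F$ be the set of values of $f$ on $OO'$, so that $|F|\le2K_0$. For $y\in F$, the polynomial
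$$p_y=p\cdot\prod_{y'\in F\setminus\{y\}}\|\cdot-y'\|^2$$
has degree at most $D$. The numbers $\#_{p_y}(X)$ and $\#_{p_y}(X')$ are the multiplicities of $y$ in $f(O)$ and $f(O')$. Both are less than $K$, so they are equal. Thus $f(O)=f(O')$ as multisets.

It follows that $XI'$ and $X'I$ have the same size, $f$-sum and $g$-maximum. Hence $X\equiv XI'\equiv X'I$. Exchanging the roles of $X$ and $X'$ gives $X'\equiv XJ$ for some multiset $J$. Therefore $X\equiv XJI$, and (7) yields $X\equiv XJ\equiv X'$. $\square$

We also need small samples, which a standard greedy argument provides.

**Lemma C.3.** *Every multiset $X$ over $\mathbb R^\ell$ has a submultiset $Y$ of size at most $K\ell$ with the following property. If $Y\subseteq Y'\subseteq X$, then each linear functional is nonzero on equally many elements of $X$ and of $Y'$, or on at least $K$ elements of both.*

*Proof.* Remove a maximal linearly independent submultiset from $X$, then one from the remainder, and so on, $K$ times. Let $Y$ consist of the removed elements. If a functional is nonzero on an element that was never removed, it is nonzero somewhere in each of the $K$ removed parts. Otherwise, all elements on which it is nonzero are in $Y$. $\square$

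Apply this to the vectors of monomials of degree at most $D$ in $f(s)$, and add the witnesses. We obtain that every multiset over $S$ is $(D,K)$-similar to one of size at most

$$n_0=K\binom{m+D}{D}+e. \tag{8}$$

### C.2 EQUIVALENCE OF TREES

Fix a tame $\Lambda$-GNN with $L\ge1$ layers that captures a logical classifier $\varphi$.

Let $\mathcal T_0=\mathbb R^d$. Let $\mathcal T_i$ consist of the pairs $(a,X)$ with $a\in\mathbb R^d$ and $X$ a multiset over $\mathcal T_{i-1}$. We regard these objects as trees with edges directed away from the root. The *unravellings* of a node $v$ of a graph are
$$\mathrm{Unr}_0(v)=\boldsymbol x_v,\qquad\mathrm{Unr}_i(v)=\big(\boldsymbol x_v,\{\!\{\mathrm{Unr}_{i-1}(u)\mid u\in\mathcal N(v)\}\!\}\big).$$
The *state* $(\boldsymbol x_v^{(0)},\dots,\boldsymbol x_v^{(i)})$ depends only on $t=\mathrm{Unr}_i(v)$, and we denote it by $h_i(t)$.

Let $f_i=h_{i-1}$ if $\Lambda$ contains sum or mean, and let $g_i=h_{i-1}$ if $\Lambda$ contains max. Otherwise let the respective map have no coordinates. By (1), there is a tame function $F_i$ such that

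$$h_i(a,X)=F_i\Big(a,\ |X|,\ \sum f_i(X),\ \max g_i(X)\Big). \tag{9}$$

For $t\in\mathcal T_L$, let $P(t)$ be the output of the network at the root. This is also the truth value of $\varphi$ at the root. In any graph, $\varphi$ holds at $v$ exactly when $P(\mathrm{Unr}_L(v))$ is true.

Define equivalence relations $\sim_i$ on $\mathcal T_i$, and $\equiv_i$ on multisets over $\mathcal T_{i-1}$, by downward recursion:

- $t\sim_Lt'$ if $P(t)=P(t')$;
- $X\equiv_iX'$ if $(a,XZ)\sim_i(a,X'Z)$ for all $a$ and $Z$;
- $t\sim_{i-1}t'$ if $t\equiv_it'$ as singleton multisets.

In words, two objects are equivalent if exchanging them at their level of any tree in $\mathcal T_L$ never changes $P$.

**Lemma C.4.** *Each $\equiv_i$ satisfies (C1)–(C3) for $f_i$, $g_i$ and some $k$. If $\mathrm{sum}\notin\Lambda$, one can take $k=1$.*

*Proof.* Condition (C1) follows from the definition, and (C2) from (9).

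For (C3), let $k\ge1$ be at least the quantifier rank of $\varphi$. Consider two trees that differ only in having $k$ or $k+1$ designated sibling copies of a subtree. Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game on them, starting from the roots. She answers a real number by the same number, and a node outside the copies by the same node. She answers a node inside a copy by the corresponding node in a matched copy, matching a fresh copy when necessary. There are enough copies for $k$ rounds. This preserves edges, equalities and feature vectors, and hence all atomic formulas. So $\varphi$ agrees on the two trees.

If $\mathrm{sum}\notin\Lambda$, then $h_i(a,X)=h_i(a,X^k)$, because means and maxima are unchanged. Therefore
$$(a,Zt)\sim_i(a,Z^kt^k)\sim_i(a,Z^kt^{2k})\sim_i(a,Zt^2)$$
for all $a$ and $Z$. This says that $t\equiv_it^2$. $\square$

We next construct tame sets $S_i$ of codes for trees of bounded size in $\mathcal T_i$, such that every tree in $\mathcal T_i$ is $\sim_i$-equivalent to a coded tree. We identify a code with its tree. The state $h_i$ is a tame function of the code.

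Let $S_0=\mathbb R^d$. Given $S_{i-1}$, apply Lemma C.1 to $\equiv_i$ on multisets over $S_{i-1}$ to obtain a bound $\beta_i$. In any multiset over $\mathcal T_{i-1}$, we may replace each element by an equivalent coded tree, by (C1). So every such multiset is $\equiv_i$-equivalent to a member of $S_{i-1}^{\le\beta_i}$. We can therefore take
$$S_i=\mathbb R^d\times S_{i-1}^{\le\beta_i}.$$

**Lemma C.5.** *On multisets over $S_{i-1}$, the relation $\equiv_i$ satisfies (C4).*

*Proof.* We show by downward induction that, for trees or lists of trees of any fixed shapes, $\sim_i$ and $\equiv_i$ are tame relations between their features. For $\sim_L$ this holds because the network is tame.

In the definition of $\equiv_i$, replacing $Z$ by an equivalent multiset changes the $\sim_i$-class of neither side. It is thus enough to quantify over $a\in\mathbb R^d$ and $Z\in S_{i-1}^{\le\beta_i}$. Only finitely many shapes arise, so tameness passes from $\sim_i$ to $\equiv_i$. It then passes to the special case $\sim_{i-1}$. Finally, each set $S_{i-1}^{\le n}$ involves only finitely many shapes. $\square$

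### C.3 CONSTRUCTING THE FORMULA

We construct formulas $\rho_i(x;\boldsymbol s)$ of $\mathcal L_\Lambda$ with the following property. At every node $v$ of every graph, exactly one tuple $r_i(v)$ satisfies $\rho_i$, and
$$r_i(v)\in S_i,\qquad r_i(v)\sim_i\mathrm{Unr}_i(v).$$
This proves the theorem, because $P$ is tame on $S_L$ and $\varphi(x)$ is then equivalent to $\exists\boldsymbol s\,(\rho_L(x;\boldsymbol s)\wedge P(\boldsymbol s))$.

Let $\rho_0$ be $\boldsymbol s=\mathrm{val}(x)$. Given $\rho_{i-1}$, put $X_v=\{\!\{r_{i-1}(u)\mid u\in\mathcal N(v)\}\!\}$. By (C1), $(\boldsymbol x_v,X_v)\sim_i\mathrm{Unr}_i(v)$. Take $D$ and $K$ from Proposition C.2 for $\equiv_i$ over $S_{i-1}$, with $K=1$ if $\mathrm{sum}\notin\Lambda$. Take $n_0$ from (8).

We define a formula $\theta(x;Y)$ saying that $Y$ is a member of $S_{i-1}^{\le n_0}$ that is $(D,K)$-similar to $X_x$. Let $p_{\boldsymbol z}$ be the polynomial of degree at most $D$ with coefficient vector $\boldsymbol z$. Note that $p_{\boldsymbol z}(\boldsymbol w)$ is a polynomial in $(\boldsymbol z,\boldsymbol w)$. Let
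$$\psi(y;\boldsymbol w):=\exists\boldsymbol s\,\big(\rho_{i-1}(y;\boldsymbol s)\wedge\boldsymbol w=f_i(\boldsymbol s)\big).$$
Define $\psi_j(y;w)$ in the same way from the $j$-th coordinate $g_{i,j}$ of $g_i$. Then $\theta$ is the conjunction of the atom $Y\in S_{i-1}^{\le n_0}$ with

$$\forall\boldsymbol z\bigwedge_{N=1}^{K}\Big[\#_{p_{\boldsymbol z}}(Y)\ge N\ \leftrightarrow\ \exists^{\ge N}y\,\big(E(x,y)\wedge\exists\boldsymbol w\,(\psi(y;\boldsymbol w)\wedge p_{\boldsymbol z}(\boldsymbol w)\ne0)\big)\Big] \tag{10}$$

and

$$\forall z\bigwedge_j\Big[\big(z<g_{i,j}(s)\text{ for some }s\text{ in }Y\big)\ \leftrightarrow\ \exists y\,\big(E(x,y)\wedge\exists w\,(\psi_j(y;w)\wedge z<w)\big)\Big]. \tag{11}$$

The left sides of the equivalences are tame relations, since $Y$ has bounded length.

If $\max\notin\Lambda$, then (11) is an empty conjunction. If $\mathrm{sum}\notin\Lambda$, then (10) uses only $N=1$. If $\Lambda=\{\max\}$, then $f_i$ has no coordinates and (10) only compares whether $Y$ and $X_x$ are empty. In that case (11) implies (10), and we omit (10). So $\theta$ belongs to $\mathcal L_\Lambda$ in every case.

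By (8), some $Y$ satisfies $\theta$ at $v$. By Proposition C.2, every such $Y$ is equivalent to $X_v$. Use (T2) to choose a tame set $Q_i$ of representatives for $\equiv_i$ on $S_{i-1}^{\le\beta_i}$, and define
$$\rho_i(x;a,Y'):=\ a=\mathrm{val}(x)\ \wedge\ Y'\in Q_i\ \wedge\ \exists Y\,\big(\theta(x;Y)\wedge Y\equiv_iY'\big).$$
By Lemma C.5, $Y\equiv_iY'$ is a tame atom. At $v$, this formula holds exactly for the pair consisting of $\boldsymbol x_v$ and the representative of $X_v$. That pair lies in $S_i$ and is equivalent to $\mathrm{Unr}_i(v)$, as required. $\square$

## D PROOFS OF COROLLARIES 4.4 AND 4.5 AND PROPOSITION 4.6

For a network with $L\ge1$ layers, let $\eta(\boldsymbol w)$ be the state after $L-1$ layers of a node with feature $\boldsymbol w$ and no neighbors. The map $\eta$ is tame.

*Proof of Corollary 4.4.* If $a$ and $b$ exist, the classifier is expressed by (2) with $N=1$, $\boldsymbol z=a(\mathrm{val}(x))$ and $\boldsymbol w=b(\mathrm{val}(y))$.

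Conversely, suppose that a tame sum-GNN captures it. For multisets over $\mathbb R^d$, let $X\equiv X'$ mean that, for every $\boldsymbol z$, the relation $R(\boldsymbol z,\cdot)$ holds somewhere in $X$ exactly when it holds somewhere in $X'$. Conditions (C1), (C3) with $k=1$, and (C4) are immediate. Running the network on trees of height one gives (C2) with $f=\eta$ and $e=0$. So Proposition C.2 applies with $K=1$ and some $D$.

Let $b_0(\boldsymbol w)$ be the vector of monomials of degree at most $D$ in $\eta(\boldsymbol w)$. Let $U_{\boldsymbol z}$ be the span of $\{b_0(\boldsymbol w)\mid\neg R(\boldsymbol z,\boldsymbol w)\}$. Choose a finite set $X$ of points violating $R(\boldsymbol z,\cdot)$ such that $b_0(X)$ spans $U_{\boldsymbol z}$. If $b_0(\boldsymbol w)\in U_{\boldsymbol z}$, then $X$ and $X\boldsymbol w$ are $(D,1)$-similar. They are therefore equivalent, and $R(\boldsymbol z,\boldsymbol w)$ fails. Hence
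$$R(\boldsymbol z,\boldsymbol w)\iff b_0(\boldsymbol w)\notin U_{\boldsymbol z}.$$
Take $a(\boldsymbol z)$ to be the orthogonal projection onto $U_{\boldsymbol z}^\perp$, and take $b(\boldsymbol w)=b_0(\boldsymbol w)b_0(\boldsymbol w)^\top$. $\square$

*Proof of Corollary 4.5.* Adding mean to a set containing sum does not change $\mathcal L_\Lambda$, so there are at most five classes. Three classifiers separate them and give the stated comparisons.

First, "$x$ has at least two neighbors" is captured with sum. It is not captured with mean and max, which cannot distinguish one leaf from two identical leaves.

Second, "some neighbor has a larger feature than $x$" is captured with max. By Corollary 4.4 it is not captured with sum, and hence not with mean.

Third, classifier (4) is captured with mean, and hence with sum. Given a max network, use (T3) to choose $a<b<c$ in an interval on which every coordinate of $\eta$ is monotone. The network cannot distinguish leaves $a,c$ from leaves $a,b,c$, so it does not capture (4). $\square$

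*Proof of Proposition 4.6.* By induction, a formula of modal depth at most $L$ has the same meaning at $v$ and at the root of $\mathrm{Unr}_L(v)$. So a satisfiable formula holds in a tree of height at most $L$.

Prune this tree from the leaves upward. At each node and for each subformula (2), apply Lemma C.3 with $K=N$ to the matrices $\Pi_u$ of the children. This selects at most $N\ell^2$ children, with $\ell$ as in Appendix A. Delete the children that no subformula selects, together with their subtrees. By (6), every subformula keeps its meaning, for all $\boldsymbol z$, at every remaining node.

Hence a satisfiable formula has a model of computably bounded size. For each of the finitely many shapes, the existence of suitable features is a sentence over the real field, which is decidable by Tarski's theorem. Equivalence reduces to satisfiability by Boolean closure. $\square$

## E PROOF OF THEOREM 5.1

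Semilinear sets are closed under first-order definitions, by Fourier–Motzkin elimination.

*From logic to networks.* We follow Appendix A with semilinear maps and relations. Consider (5). A node $u$ computes the number $n_u$ of vectors satisfying $\psi(u;\cdot)$, capped at $N+1$. It also computes their sum $s_u$ if $n_u\le N$, and sets $s_u=0$ otherwise. Both are semilinear functions of $h_\psi(u)$. The modality holds at $v$ exactly when $\sum_un_u=N$ and $\sum_us_u=\boldsymbol z$, where $u$ ranges over $\mathcal N(v)$.

*From networks to logic.* We use the notation of Appendix C.2. The functions $F_i$ are now semilinear and have no max argument. We construct semilinear sets $H_i\subseteq h_i(\mathcal T_i)$, and formulas that define at each node $v$ a vector $r_i(v)\in H_i$ that is the state of some tree $\sim_i$-equivalent to $\mathrm{Unr}_i(v)$. Applying $\mathrm{CLS}$ to the last component of $r_L(v)$ then gives the required formula. Start with $H_0=\mathbb R^d$ and $r_0(v)=\boldsymbol x_v$.

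Trees with the same state are equivalent. So $\equiv_i$ induces a relation $\equiv$ on multisets over $H_{i-1}$ that satisfies (C1)–(C3), with $f$ the identity. Partition $H_{i-1}$ into nonempty, relatively open convex polyhedra $B_1,\dots,B_\nu$, according to the signs of the affine functions that define it. Choose $y_j\in B_j$.

We claim that every multiset $X$ over $B_j$ of size $n\ge k$ is equivalent to $y_j^k$. Let $\mu\in B_j$ be the mean of $X$. By (C2), $X\equiv\mu^n$, and so $X\mu\equiv X$ by (C3). Let $s\in B_j$. For a large integer $\ell$, the point $s'=\mu+(\mu-s)/\ell$ lies in $B_j$. The multisets $s(s')^\ell$ and $\mu^{\ell+1}$ have the same size and sum. Hence $Xs(s')^\ell\equiv X$, and (7) gives $Xs\equiv X$. Thus $X$ absorbs every point of $B_j$. The same holds for $y_j^k$, so $X\equiv Xy_j^k\equiv y_j^k$.

Now split $\{\!\{r_{i-1}(u)\mid u\in\mathcal N(v)\}\!\}$ according to the sets $B_j$, and replace each part of size at least $k$ by the corresponding $y_j^k$. The result $Y_v$ is an equivalent multiset of size at most $\nu k$. Its size and sum are definable by the modalities (5) with $N<k$. Put
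$$r_i(v)=F_i\Big(\boldsymbol x_v,|Y_v|,\sum Y_v\Big).$$
Let $H_i$ be the set of all values $F_i(a,|Y|,\sum Y)$ with $a\in\mathbb R^d$ and $Y\in H_{i-1}^{\le\nu k}$. This set is semilinear and consists of states of trees, which completes the induction.

*Strictness.* Piecewise linear networks are tame, so Theorem 4.2 gives the inclusion in AGML. The formula $\exists\boldsymbol z\,\neg\exists y\,(E(x,y)\wedge\|\mathrm{val}(y)-\boldsymbol z\|^2\ne0)$ of AGML says that all neighbors have the same feature. For a piecewise linear network, the map $\eta$ of Appendix D is affine on a ball around some point $a$. For a small vector $\varepsilon\ne0$, the network therefore cannot distinguish leaves $a,a$ from leaves $a-\varepsilon,a+\varepsilon$. $\square$

## F PROOF OF PROPOSITION 5.2

Fix a network with $L\ge1$ layers, and run it on a complete bipartite graph with nonempty sides $V_1,V_2$. Let the *transcript* $\tau$ list, for each side and each layer $i<L$, the size of the side and the sum and max of its vectors $\boldsymbol x_v^{(i)}$. Its dimension depends only on the network.

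All local aggregates and readouts are tame functions of $\tau$. So the layer-$i$ vector of a node in $V_j$ with feature $a$ is a tame function $\Phi_j^{(i)}(a,\tau)$. This function uses only the entries of $\tau$ for layers before $i$. Put
$$f_\tau(a)=\big(\Phi_2^{(0)}(a,\tau),\dots,\Phi_2^{(L-1)}(a,\tau)\big)\in\mathbb R^m.$$
Let $r$ be the bound of Lemma 4.3 for the sets $\{f_\tau(a)\mid a\in\mathbb R,\ f_\tau(a)\le M\}$, with parameters $\tau$ and $M$.

Let $G$ be the complete bipartite graph in which each side has the features $1,\dots,n$. Let $\tau$ be its transcript, and let $M$ be the coordinatewise maximum of $f_\tau$ on $V_2$. Keep at most $m$ nodes of $V_2$ that together attain $M$. By Lemma 4.3, we can give the other nodes of $V_2$ at most $r$ distinct features while preserving the sum of $f_\tau$ and the bound $M$. Call the resulting graph $G'$.

By induction on the layers, $G'$ also has transcript $\tau$. So the network gives the same outputs on $V_1$ in both graphs. The classifier holds at all nodes of $V_1$ in $G$, and at no more than $c=m+r$ of them in $G'$. The network therefore makes at least $n-c$ errors on the two graphs together. $\square$

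## G PROOF OF PROPOSITION 5.3

Let $\omega(x)$ be the logical classifier stating the following: $x$ has at least two neighbors, all of degree one, and one of them has a feature $z$ such that the features of all the others lie in $(z-4,z-3)$.

*A network for $\omega$.* Suppose that $\omega(x)$ holds, and let $\mu$ be the mean of the features of the neighbors of $x$. Then $z-4<\mu<z-3/2$. So the neighbor with feature $z$ is the only one whose feature exceeds $\mu+1$.

The network proceeds as follows. Every node computes its degree and the mean of the features of its neighbors. A node of degree one reads the mean $\mu$ from its neighbor, and marks itself if its own feature exceeds $\mu+1$. Every node counts its marked neighbors and computes the sum $z$ of their features. An unmarked node of degree one reads $z$ from its neighbor, and reports a failure unless its own feature lies in $(z-4,z-3)$.

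A node accepts if it has at least two neighbors, all of degree one, of which exactly one is marked and none reports a failure. These steps use only sums and semialgebraic functions. If a node accepts, its marked neighbor witnesses $\omega$. The first paragraph gives the converse.

*No AGML formula defines $\omega$.* We first show that for every tame $\pi:\mathbb R\to\mathbb R^m$ there are $t$ and $n_1$ with the following property: for each linear functional $\lambda$, the function $\lambda\circ\pi$ either vanishes on $(t,\infty)$ or has at most $n_1$ zeros there.

Let $U(a)$ be the intersection of the spans of $\pi(I)$ over all open intervals $I$ containing $a$. It equals the span of $\pi(I)$ for all small enough $I$, so $U(a')\subseteq U(a)$ for $a'$ near $a$. The function $\dim U$ is tame and takes finitely many values, so it is constant on some interval $(t,\infty)$. On this interval $U$ is locally constant, and hence constant. If $\lambda\circ\pi$ vanishes on an open subinterval, then $\lambda$ vanishes on $U$, and $\lambda\circ\pi$ vanishes on all of $(t,\infty)$. Otherwise its zero set there is finite, and (T1) bounds its size.

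Now consider undirected stars whose center has feature $0$ and which have at least $n$ leaves, with distinct features greater than $t$. We claim that, for each AGML formula $\varphi(x;\boldsymbol z)$ and all large enough $n$ and $t$, there are tame relations $R_{\mathrm c}(\boldsymbol z)$ and $R_{\mathrm l}(a,\boldsymbol z)$ that give the meaning of $\varphi$ in every such star, at the center and at a leaf with feature $a$ respectively.

Atoms, connectives and real quantifiers are immediate, so consider (2). The only neighbor of a leaf is the center, and the claim for leaves follows from the induction hypothesis. For the center, the matrix $\Pi_u$ of (6) at a leaf with feature $a$ is a tame function $\pi(a)$, again by the induction hypothesis. That leaf is counted exactly when a linear functional, determined by $\boldsymbol z$, is nonzero on $\pi(a)$. Enlarge $t$ as above, and take $n\ge n_1+N$. Then (2) holds at the center exactly when this functional is not identically zero on $\pi((t,\infty))$. This is a tame condition on $\boldsymbol z$ alone, which proves the claim.

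So every AGML classifier has the same value at the centers of all these stars, for suitable $n$ and $t$. But for every $n$ and $t$, the classifier $\omega$ holds at some of these centers and fails at others. $\square$
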